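\RequirePackage{fix-cm}
\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{mathptmx}
\usepackage{latexsym}
\DeclareMathOperator{\Wel}{Wel}
\DeclareMathOperator{\ratio}{ratio}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\spnewtheorem{assumption}{Assumption}{\bf}{\it}

\begin{document}

\title{Relative Social Welfare of Truthful Cardinal Voting Schemes on a Finite Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
How much of the social welfare of range voting can a truthful-in-expectation voting scheme guarantee with $m$ candidates? For real-valued preferences the best known ratio is $\Omega(m^{-2/3})$, which is optimal among ordinal schemes and among schemes that consult one random voter. We study voters whose true and reported preferences lie on the scale $\{0,1/k,\dots,1\}$ and attain both of its ends. On this domain we give a truthful scheme with ratio $\Omega(m^{-1/2}(k\log m)^{-3/2})$. On profiles where some candidate has constant average score, its ratio is $\Omega((k\log m)^{-3})$. Conversely, with at least $m$ voters, every truthful scheme has ratio $O(m^{-1/2+O(\sqrt{\log k/k})})$ for $k\ge2$. So the optimal ratio is then $m^{-1/2+o(1)}$ whenever $k\to\infty$ and $k=m^{o(1)}$. With at least $m$ voters, three grades already force a loss that is polynomial in $m$, although two grades force none.
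\end{abstract}

\section{Introduction}
\label{intro}

In a single-winner election, $n$ voters submit ballots and a voting scheme selects one of $m$ candidates. By the theorem of Gibbard \cite{Gib1973} and Satterthwaite \cite{Sat1975}, a deterministic scheme on rankings with three or more possible winners is either manipulable or dictatorial. Gibbard \cite{Gib1977} later showed that randomization adds only mixtures of schemes that listen to one voter or decide between two candidates.

Cardinal ballots carry more information. Each voter $i$ has a utility $u_i(x)\in[0,1]$ for each candidate $x$, and the social welfare of $x$ is $\Wel(x,\mathbf u)=\sum_i u_i(x)$. \emph{Range voting} elects a candidate of largest welfare, but it rewards voters who exaggerate. The quality of a truthful randomized scheme $J$ is therefore measured by its relative social welfare
$$
\ratio(J)=\inf_{\mathbf u}\frac{\mathbf E[\Wel(J(\mathbf u),\mathbf u)]}{\max_x\Wel(x,\mathbf u)}.
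$$

Range voting is normally run on a short scale, such as zero to five stars. We study the problem for voters whose preferences are described by such a scale.

\begin{assumption}[Scale Assumption]
\label{ass}
For a known integer $k\ge1$, every true preference and every ballot takes its values in $\{0,1/k,\dots,1\}$, and takes both of the values $0$ and $1$.
\end{assumption}

Filos-Ratsikas and Miltersen \cite{FM} posed the problem for real-valued preferences without ties. They gave a truthful scheme with ratio $\Omega(m^{-3/4})$. They also proved an upper bound of $O(m^{-2/3})$ for truthful ordinal schemes and for mixed-unilateral schemes, which consult a single random voter. Lee \cite{Lee} allowed ties and achieved $\Omega(m^{-2/3})$ with a scheme that belongs to both classes. Filos-Ratsikas and Miltersen ask whether a cardinal scheme outside these classes can pass this barrier. For real-valued preferences that are instead normalized to sum to one, Bhaskar and Ghosh \cite{BG} proved an upper bound of $O(m^{-1/2})$ for all truthful schemes.

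Upper bounds for real-valued preferences do not carry over to a finite scale, where a scheme has fewer incentive constraints to satisfy. The results we know for finite sets of utilities are axiomatic. Dutta, Peters and Sen \cite{DPS} show that truthful unanimous schemes converge to random dictatorships as a utility grid is refined, in line with Hylland's theorem \cite{Hyl}. Lederer \cite{Led} studies ordinal schemes that are truthful for restricted sets of utility functions. Brandt \cite{Bra} shows that exact efficiency and truthfulness concentrate power even when voters have three indifference classes. To our knowledge, on a fixed scale with $k\ge2$ no ratio of larger order than $m^{-2/3}$ was known, and a constant ratio had not been ruled out.

We prove three results under Assumption~\ref{ass}. We describe them here for $n\ge m$; the theorems cover every $n$.

First, there is a truthful scheme with ratio $\Omega(m^{-1/2}(k\log m)^{-3/2})$ (Theorem~\ref{main1}). For $k=m^{o(1)}$ this beats every mixed-unilateral scheme on the same scale by a factor $m^{1/6-o(1)}$. The gain is larger when a good candidate exists. If the best average score is $w$, the ratio on that profile is $\Omega(w/(k\log m)^3)$, whereas a mixed-unilateral scheme can be held to $O(m^{-1/2})$ even when $w\ge1/2$.

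Second, every truthful scheme has ratio $O(m^{-1/2+O(\sqrt{\log k/k})})$ for $k\ge2$ (Theorem~\ref{main2}). Hence the optimal ratio is $m^{-1/2+o(1)}$ if $k=m^{o(1)}$ and $k$ tends to infinity, however slowly. In this range the dependence of our guarantee on $w$ is also optimal up to a factor $m^{o(1)}$.

Third, every truthful scheme has ratio $O(m^{-1/21})$ as soon as $k\ge2$ (Theorem~\ref{main3}). For $k=1$ the optimal ratio is $1$.

Our scheme runs the Vickrey--Clarke--Groves (VCG) mechanism \cite{Cla,Gro} on a random committee and pays each member in probability of one of her favorite candidates. Payments have been simulated without money before, for instance by withholding resources in fair division \cite{CGG}. In an election the obstacle is that a payment to one voter affects all the others. We make payments only when all members declare that they are indifferent to the payments of the others, and we use the gap $1/k$ between grades to make these declarations truthful. The idea of letting a strictly truthful component outweigh the gains from manipulating a smaller one appears in \cite{AM,NST}. Lotteries that strictly elicit one voter's preferences are studied in \cite{FT}.

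\section{Preliminaries and Notation}
\label{pre}

\subsection{Voting Systems}

The voters form the set $N=\{1,\dots,n\}$ and the candidates form the set $M=\{1,\dots,m\}$, where $m\ge2$. We put $\nu=\min\{n,m\}$. The symbol $\log$ denotes the logarithm to base two. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

Let $V_k$ be the set of functions $u:M\to\{0,1/k,\dots,1\}$ that take both values $0$ and $1$. The \emph{favorites} of $u$ are the members of $A(u)=\{x:u(x)=1\}$. The indicator function $\one_S$ of a nonempty proper subset $S$ of $M$ belongs to $V_k$. If $u\in V_k$, then $1-u\in V_k$.

A voting scheme, or mechanism, is a map $J$ from $V_k^n$ to the probability distributions on $M$. For a distribution $p$ we write $p[S]$ for the probability of $S\subseteq M$ and $u(p)$ for the expectation of $u$.

\subsection{Classification of Voting Schemes}

A scheme $J$ is \emph{truthful} if $u_i(J(u_i,u_{-i}))\ge u_i(J(v,u_{-i}))$ for all $\mathbf u\in V_k^n$, $i\in N$ and $v\in V_k$. Convex combinations of truthful schemes are truthful. A scheme is \emph{mixed-unilateral} if it is a convex combination of schemes that each depend on one voter's ballot only. It is \emph{symmetric} if it is anonymous and neutral: permuting the voters does not change the outcome, and permuting the candidates permutes the outcome accordingly.

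The following standard fact, also used in \cite{FM}, lets us treat voters with equal preferences as one voter.

\begin{lemma}
\label{lemGroup}
Let $J$ be truthful. Suppose that all voters in $T\subseteq N$ have the preference $u$ in the profile $\mathbf u$, and that $\mathbf v$ agrees with $\mathbf u$ outside $T$. Then $u(J(\mathbf u))\ge u(J(\mathbf v))$.
\end{lemma}

\begin{proof}
Change the ballots in $T$ one at a time. Each change is a deviation from $u$ by one voter, so it does not increase the expectation of $u$. \qed
\end{proof}

\subsection{Social Welfare}

For $\mathbf u\in V_k^n$ define
$$
\opt(\mathbf u)=\frac1n\max_x\Wel(x,\mathbf u),\qquad
\ratio(J,\mathbf u)=\frac{\sum_i u_i(J(\mathbf u))}{\max_x\Wel(x,\mathbf u)}.
$$
Every voter has a favorite, so $1/\nu\le\opt(\mathbf u)\le1$. Let $\ratio(J)$ be the minimum of $\ratio(J,\mathbf u)$ over $V_k^n$, and let $r_k(n,m)$ be the supremum of $\ratio(J)$ over truthful schemes.

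For negative results we may reduce the number of voters and assume symmetry. Both steps follow \cite{FM}.

\begin{lemma}
\label{lemSym}
Let $J$ be a truthful scheme for $n$ voters and let $1\le d\le n$. There is a symmetric truthful scheme $J'$ for $d$ voters such that for each $\mathbf u'\in V_k^d$ some $\mathbf u\in V_k^n$ satisfies
$$
\tfrac12\opt(\mathbf u')\le\opt(\mathbf u)\le2\opt(\mathbf u'),\qquad
\ratio(J,\mathbf u)\le2\ratio(J',\mathbf u').
$$
If $J$ is mixed-unilateral, then $J'(\mathbf u')=\frac1d\sum_if(u_i')$ for a neutral one-voter scheme $f$.
\end{lemma}

\begin{proof}
Divide the voters into $d$ groups of size $q$ or $q+1$, where $q=\lfloor n/d\rfloor$. Given $d$ ballots, copy the $i$-th to every member of the $i$-th group and apply $J$. This scheme $J''$ is truthful by Lemma~\ref{lemGroup}. Copying multiplies the number of voters, and the welfare of each candidate, by factors between $q$ and $2q$.

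Let $J'$ relabel voters and candidates uniformly at random, apply $J''$, and undo the relabeling of the winner. Then $J'$ is symmetric and truthful, and it has the stated form if $J$ is mixed-unilateral. Its ratio on $\mathbf u'$ is the average ratio of $J''$ on the relabelings of $\mathbf u'$. Take the worst relabeling and obtain $\mathbf u$ by copying. \qed
\end{proof}

\subsection{Negative Result for Mixed-Unilateral Mechanisms}

A finite scale does not by itself remove the $m^{-2/3}$ barrier. The profile of \cite{FM}, in the form given in \cite{Lee}, needs only the scores $0$ and $1$ once ties are allowed.

\begin{proposition}
\label{propUni}
Let $k\ge1$, $m\ge8$ and $n\ge2m$. Every truthful mixed-unilateral scheme on $V_k^n$ has ratio $O(m^{-2/3})$. It also has ratio $O(m^{-1/2})$ on some profile with $\opt(\mathbf u)\ge1/2$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lemSym} it suffices to consider $\frac1d\sum_if(u_i)$ with $f$ neutral and $d\le2m$. Let $q=\lfloor m^{1/3}\rfloor$, and choose $q^2$ disjoint sets $M_l\subseteq M\setminus\{m\}$ of size $q-1$. Take one voter $\one_{M_l\cup\{m\}}$ for each $l$, and one voter $\one_{\{x\}}$ for each $x\ne m$. Candidate $m$ has welfare $q^2$ and the others have welfare at most $2$. By neutrality, $m$ wins with probability at most $\frac{q^2}{d}\cdot\frac1q+\frac1{m-1}$, where $d=q^2+m-1$. So the ratio is $O(m^{-2/3})$.

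For the second claim let $q=\lfloor\sqrt m\rfloor$ and use only $q$ voters, all of the first kind. The best average score is $1$ and the ratio is at most $2/q$. \qed
\end{proof}

\subsection{Some Mechanisms}
\label{preMec}

Let $J^U$ elect a uniformly random candidate. Let $J^F$ elect a uniformly random favorite of a uniformly random voter. Both are truthful.

We next define the \emph{committee scheme} $K_t$, which takes $t$ ballots $v_1,\dots,v_t\in V_k$. Put
$$
R=k(k+2),\qquad D=2R+k+1,\qquad \Lambda=k(2+\ln m),
$$
$$
Q=t\bigl(D(\Lambda+\ln m)+2R+k\bigr)+1=O(tk^3\log m).
$$
The scheme draws a \emph{default candidate} $z$ uniformly from $M$ and, for each $i$, a \emph{token} $y_i$ uniformly from $A(v_i)$. These draws are independent. Call voter $j$ \emph{quiet} if
$$
v_j(z)<1\qquad\text{and}\qquad v_j(y_i)=v_j(z)\ \text{ for all }i\ne j.
$$
The scheme then hands out $Q$ divisible lottery tickets as follows. A candidate who plays several roles collects the tickets of all of them.

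\begin{enumerate}
\item[(a)] Each token $y_i$ receives $D(\Lambda+\ln|A(v_i)|)$ tickets.
\item[(b)] Each token $y_i$ receives $R(1+\sigma_i)$ tickets, where
$$
\sigma_i=\sgn\sum_{j\ne i}\sgn\bigl(v_j(y_i)-v_j(z)\bigr)\in\{-1,0,1\}
$$
is the result of a majority vote of the other voters between $y_i$ and $z$.
\item[(c)] This step is executed only if all $t$ voters are quiet. Define
$$
\hat v_j(x)=\frac{v_j(x)-v_j(z)}{1-v_j(z)},\qquad W_{-j}(x)=\sum_{i\ne j}\hat v_i(x).
$$
Let $x^*$ be the first candidate maximizing $\sum_j\hat v_j(x)$, and let $\pi_j=\max_xW_{-j}(x)-W_{-j}(x^*)$. Candidate $x^*$ receives one ticket, and each token $y_j$ receives $k-\pi_j$ tickets.
\item[(d)] The default candidate $z$ receives all remaining tickets.
\end{enumerate}
Each candidate wins with probability equal to its number of tickets divided by $Q$.

The numbers $\pi_j$ are the VCG payments. In step (c) we have $1-v_j(z)\ge1/k$, so $\hat v_j$ takes values in $[1-k,1]$. If $x_j$ maximizes $W_{-j}$, the choice of $x^*$ gives $\pi_j\le\hat v_j(x^*)-\hat v_j(x_j)$. Hence
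\begin{equation}
\label{eqVCG}
0\le\pi_j\le k\qquad\text{and}\qquad\hat v_j(x^*)+k-\pi_j\ge0.
\end{equation}
Thus steps (a)--(c) hand out nonnegative amounts with total at most $Q$, and $K_t$ is well defined.

Let $J_t$ draw $t$ voters independently and uniformly from $N$, with replacement, and apply $K_t$ to their ballots. Finally, with $L=\lceil\log m\rceil$ and $t_l=\lceil36\cdot2^l\log m\rceil$, define
$$
J^\dagger=\frac13J^U+\frac13J^F+\frac1{3(L+1)}\sum_{l=0}^LJ_{t_l}.
$$

\section{A Good Truthful Voting Scheme on a Finite Scale}
\label{res1}

We first show that $K_t$ is truthful. Step (c) is a VCG mechanism for voters who are really quiet. Step (b) makes it unprofitable to pretend to be quiet. Step (a) makes it unprofitable to tamper with one's own token.

Fix a voter $j$ of $K_t$ with true preference $u$. Fix also $z$ and the ballots and tokens of the other voters; their joint distribution does not depend on her ballot. Put
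$$
g(x)=u(x)-u(z),\qquad\beta=1-u(z)=\max_xg(x).
$$
Call $g(x)$ the \emph{value} of a ticket held by $x$. Her expected utility is $u(z)$ plus $1/Q$ times the total value of all tickets, and the tickets of step (d) have value zero. For $y\in A(v)$, let $H(v,y)$ be the total value of the tickets of steps (b) and (c) when she reports $v$ and her token is $y$.

\begin{lemma}
\label{lemH}
Let $v\in V_k$, $y\in A(u)$ and $y'\in A(v)$. Then $H(v,y')\le H(u,y)+D\beta$. If $y'=y$, then $H(v,y)\le H(u,y)$.
\end{lemma}

\begin{proof}
Let $\rho(y)=R(1+\sigma_j)\in[0,2R]$ be the number of tickets that step (b) gives to her token when it is $y$. It does not depend on her ballot. The tickets that step (b) gives to the other tokens depend on her ballot but not on her token. Let $B$ be their total value when she reports $u$. No report makes this value larger, because $\sigma_i$ is nondecreasing in her vote between $y_i$ and $z$.

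If step (c) is executed when she reports $u$, then $\beta>0$, $g=\beta\hat u$, and $g(y_i)=0$ for all $i\ne j$. The tickets of step (c) then have value $\beta(\hat u(x^*)+k-\pi_j)$, which is nonnegative by (\ref{eqVCG}). So in every case
\begin{equation}
\label{eqTruth}
H(u,y)\ge B+\rho(y)\beta.
\end{equation}

If step (c) is not executed at $(v,y')$, then
\begin{equation}
\label{eqOff}
H(v,y')\le B+\rho(y')\beta.
\end{equation}
Suppose that it is executed, and let $\Gamma=\sum_{i\ne j}|g(y_i)|$. All voters are quiet, so $\sigma_i=0$ for every $i\ne j$. Had she reported $u$, she would have decided each of these votes alone, with the result $\sigma_i=\sgn g(y_i)$. So the step (b) tickets of the other tokens have value $B-R\Gamma$. Their step (c) tickets have value at most $k\Gamma$. Step (c) gives at most $k+1$ further tickets, to $y'$ and $x^*$. Hence
\begin{equation}
\label{eqOn}
H(v,y')\le B+\rho(y')\beta+(k+1)\beta-(R-k)\Gamma.
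\end{equation}
The first claim follows from (\ref{eqTruth})--(\ref{eqOn}), since $D=2R+k+1$.

Now let $y'=y$. By (\ref{eqTruth}) and (\ref{eqOff}) we may assume that step (c) is executed at $(v,y)$. If $\Gamma>0$, then $\Gamma\ge1/k$, so $(R-k)\Gamma\ge k+1$. Thus (\ref{eqTruth}) and (\ref{eqOn}) prove the claim when $\Gamma>0$, and also when $\beta=0$.

In the remaining case $\Gamma=0$ and $\beta>0$, so she is quiet when she reports $u$. The other voters stay quiet because the tokens are the same. Step (c) is therefore executed under both reports, and step (b) gives the same tickets under both. Under either report the tickets of step (c) have value
$$
\beta\Bigl(\hat u(x^*)+W_{-j}(x^*)+k-\max_xW_{-j}(x)\Bigr).
$$
Her report affects only $x^*$, and reporting $u$ makes $x^*$ a maximizer of $\hat u+W_{-j}$. \qed
\end{proof}

\begin{lemma}
\label{lemTok}
Let $v\in V_k$, $a=|A(u)|$, $a'=|A(v)|$ and $c=|A(u)\cap A(v)|$. Reporting $v$ instead of $u$ lowers the expected value of the tickets of step (a) by at least
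$$
D\beta\Bigl(1-\frac{c}{\max\{a,a'\}}\Bigr).
$$
\end{lemma}

\begin{proof}
Only the tickets of her own token are affected. Under $u$ their value is $D(\Lambda+\ln a)\beta$. Since $g\le\beta-1/k$ outside $A(u)$, their expected value under $v$ is at most $D(\Lambda+\ln a')\bigl(\beta-\frac1k(1-c/a')\bigr)$. As $\beta\le1$, the loss is at least $D\beta$ times
\begin{equation}
\label{eqLoss}
\ln\frac a{a'}+(2+\ln m)\Bigl(1-\frac c{a'}\Bigr).
\end{equation}
If $a'\le a$, then (\ref{eqLoss}) is at least $(1-a'/a)+(1-c/a')\ge1-c/a$. If $a'>a$, use the inequality $\ln s\le(1+\ln s)(1-1/s)$, which for $s\ge1$ is equivalent to $1+\ln s\le s$. With $s=a'/a\le m$ and $c\le a$ it gives $\ln(a'/a)\le(1+\ln m)(1-c/a')$. So (\ref{eqLoss}) is at least $1-c/a'$. \qed
\end{proof}

\begin{corollary}
\label{corT}
The schemes $K_t$, $J_t$ and $J^\dagger$ are truthful.
\end{corollary}

\begin{proof}
Uniform draws $y$ from $A(u)$ and $y'$ from $A(v)$ can be coupled so that $y=y'$ with probability $c/\max\{a,a'\}$. By Lemma~\ref{lemH}, the expected gain from reporting $v$ in steps (b) and (c) is at most $D\beta(1-c/\max\{a,a'\})$. By Lemma~\ref{lemTok}, the loss in step (a) is at least as large. So $K_t$ is truthful.

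In $J_t$ a voter may hold several seats on the committee. For each fixed sample, Lemma~\ref{lemGroup} applied to $K_t$ shows that she cannot gain by lying. Hence $J_t$ and $J^\dagger$ are truthful. \qed
\end{proof}

\begin{theorem}
\label{main1}
For all $k\ge1$, $n\ge1$ and $m\ge2$, the scheme $J^\dagger$ is truthful on $V_k^n$. On every profile $\mathbf u\in V_k^n$, with $w=\opt(\mathbf u)$,
$$
\ratio(J^\dagger,\mathbf u)=\Omega\left(\frac1{\nu w}+\frac{w}{(k\log m)^3}\right).
$$
In particular, $\ratio(J^\dagger)=\Omega\bigl(\nu^{-1/2}(k\log m)^{-3/2}\bigr)$.
\end{theorem}

\begin{proof}
Truthfulness is Corollary~\ref{corT}. Let $w_U$, $w_F$ and $w^\dagger$ be the expected average scores of the winner under $J^U$, $J^F$ and $J^\dagger$. We have $w_U\ge1/m$ and $w_F\ge1/n$, so $w^\dagger\ge1/(3\nu)$. This gives the first term. For the second we must show that $w^\dagger=\Omega(w^2/(k\log m)^3)$.

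Choose $l\in\{0,\dots,L\}$ with $2^{-l}\le w<2^{1-l}$, and let $t=t_l$. Then $tw\ge36\log m$ and $t=O(w^{-1}\log m)$.

\textit{Case 1, $\max\{w_U,w_F\}\ge1/(8kt^2)$:} Here $w^\dagger\ge1/(24kt^2)=\Omega(w^2/(k\log^2m))$, which is enough.

\textit{Case 2, $\max\{w_U,w_F\}<1/(8kt^2)$:} Let $v_1,\dots,v_t$ be the ballots sampled by $J_t$. By independence, $\mathbf E[v_j(z)]=w_U$ and $\mathbf E[v_j(y_i)]=w_F$ for $i\ne j$. A positive score is at least $1/k$. So the probability that one of these scores is positive is at most
$$
k\bigl(tw_U+t(t-1)w_F\bigr)<\frac14.
$$
When they are all zero, step (c) is executed with $\hat v_j=v_j$, and $x^*$ is a range voting winner of the sample.

By the Chernoff bounds, the total score in the sample of a fixed optimal candidate is at most $tw/2$ with probability at most $e^{-tw/8}$. A candidate with average score at most $w/4$ reaches the total $tw/2$ with probability at most $e^{-tw/12}$. The probability that any of these events occurs is at most $me^{-tw/12}\le m^{-2}\le1/4$.

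So with probability at least $1/2$, step (c) gives a ticket to a candidate with average score at least $w/4$. Since $Q=O(w^{-1}k^3\log^2m)$,
$$
w^\dagger\ge\frac1{3(L+1)}\cdot\frac12\cdot\frac1Q\cdot\frac w4=\Omega\left(\frac{w^2}{(k\log m)^3}\right).
$$

The bound on $\ratio(J^\dagger)$ follows because the sum of the two terms is at least their geometric mean. \qed
\end{proof}

\section{Negative Result for All Truthful Voting Schemes}
\label{res2}

In this section we show that the exponent $1/2$ is optimal in the limit of large $k$. The hard profile is simple: $t$ voters like only one common candidate, and every other voter likes only a candidate of her own. We prove that the winning probability of the common candidate grows almost at most linearly in $t$. Put
$$
\eta_k=\frac{2+\ln(2k)}k,\qquad\theta_k=\sqrt{18\eta_k}.
$$

Barber\`a, Bogomolnaia and van der Stel \cite{BBS} showed that the effects of different voters on a sufficiently smooth truthful scheme are additive. The first lemma is a discrete counterpart with an explicit error term.

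\begin{lemma}
\label{lemSq}
Let $F$ and $G$ be real functions on $\{0,\dots,k\}^2$, each with values in an interval of length $P$, and let $\eps,\eps'\in\{-1,1\}$. Suppose that for all $i,j,i',j'$,
\begin{align*}
\eps\bigl(F(i,j)+\tfrac ikG(i,j)\bigr)&\ge\eps\bigl(F(i',j)+\tfrac ikG(i',j)\bigr),\\
\eps'\bigl(G(i,j)+\tfrac jkF(i,j)\bigr)&\ge\eps'\bigl(G(i,j')+\tfrac jkF(i,j')\bigr).
\end{align*}
Then $X=F+G$ satisfies $|X(k,k)-X(0,k)-X(k,0)+X(0,0)|\le\eta_kP$.
\end{lemma}

\begin{proof}
Let $\Delta_1$ and $\Delta_2$ be the backward differences in the first and second arguments. Put $a_i=(i-\frac12)/k$ for $1\le i\le k$, and define
$$
e(i,j)=\Delta_1F(i,j)+a_i\Delta_1G(i,j),\qquad e'(i,j)=\Delta_2G(i,j)+a_j\Delta_2F(i,j).
$$
The first hypothesis, applied in both directions between $i-1$ and $i$, gives $|e(i,j)|\le\eps\Delta_1G(i,j)/(2k)$. The right side telescopes in $i$. The same argument applies to $e'$, so
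\begin{equation}
\label{eqErr}
\sum_{i=1}^k|e(i,j)|\le\frac P{2k}\ \text{ for each }j,\qquad\sum_{j=1}^k|e'(i,j)|\le\frac P{2k}\ \text{ for each }i.
\end{equation}

Let $\omega_{ij}=(1-a_j)/(1-a_ia_j)\in[0,1]$. We have $\omega_{ij}+a_j\omega_{ji}=1$ and $a_i\omega_{ij}+\omega_{ji}=1$. Therefore, for $1\le i,j\le k$,
\begin{equation}
\label{eqMix}
\Delta_1\Delta_2X(i,j)=\omega_{ij}\Delta_2e(i,j)+\omega_{ji}\Delta_1e'(i,j).
\end{equation}
The sum of the left side over all $i,j$ is the quantity to be bounded. Summation by parts gives
$$
\sum_{j=1}^k\omega_{ij}\Delta_2e(i,j)=\omega_{ik}e(i,k)-\omega_{i1}e(i,0)+\sum_{j=1}^{k-1}(\omega_{ij}-\omega_{i,j+1})e(i,j).
$$
For $a,b\in(0,1)$ we have
$$
\left|\frac{\partial}{\partial b}\,\frac{1-b}{1-ab}\right|=\frac{1-a}{(1-ab)^2}\le\frac1{1-b}.
$$
So $|\omega_{ij}-\omega_{i,j+1}|\le\ln\frac{1-a_j}{1-a_{j+1}}$. These bounds do not depend on $i$, and their sum over $j$ is $\ln(2k-1)$. By (\ref{eqErr}), the sum of the first terms on the right of (\ref{eqMix}) has absolute value at most $(2+\ln(2k))P/(2k)$. The same bound holds for the second terms, with $i$ and $j$ exchanged. \qed
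\end{proof}

For $u\in V_k$ write $u^+=u$ and $u^-=1-u$, and identify the signs with $\pm1$. For a nonempty proper subset $S$ of $M$ write $S^\eps=(\one_S)^\eps$. Given a scheme $J$ for two voters, define
$$
I(S,T)=\sum_{\eps,\eps'}\eps\eps'J(S^\eps,T^{\eps'}),\qquad\Phi(S)=I(S,S)[S].
$$
Here $I(S,T)$ is a signed measure on $M$ of total mass zero. The number $\Phi(S)$ is the amount by which the joint effect of the two voters on $S$ exceeds the sum of their separate effects. The next lemma says that it is almost additive in $S$.

\begin{lemma}
\label{lemAdd}
Let $J$ be a truthful scheme on $V_k^2$, and let $A,B,C$ be a partition of $M$ into nonempty sets. If $J(u,v)[A\cup B]\le P$ for all $u,v\in V_k$, then
$$
|\Phi(A)+\Phi(B)-\Phi(A\cup B)|\le12\eta_kP.
$$
\end{lemma}

\begin{proof}
The probability of each of $A,B,C$ ranges over an interval of length at most $P$. Fix an ordering $(S_1,S_2,S_3)$ of the three sets and signs $\eps,\eps'$. For $0\le i,j\le k$ let
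$$
u_i=\one_{S_2}+\tfrac ik\one_{S_3},\qquad v_j=\one_{S_3}+\tfrac jk\one_{S_2}.
$$
These belong to $V_k$. By truthfulness, the functions $F(i,j)=J(u_i^\eps,v_j^{\eps'})[S_2]$ and $G(i,j)=J(u_i^\eps,v_j^{\eps'})[S_3]$ satisfy the hypotheses of Lemma~\ref{lemSq}. Their sum is one minus the probability of $S_1$. The extreme ballots are $u_0^\eps=S_2^\eps$, $u_k^\eps=S_1^{-\eps}$, $v_0^{\eps'}=S_3^{\eps'}$ and $v_k^{\eps'}=S_1^{-\eps'}$. Thus
$$
\Bigl|\bigl(J(S_1^{-\eps},S_1^{-\eps'})-J(S_2^\eps,S_1^{-\eps'})-J(S_1^{-\eps},S_3^{\eps'})+J(S_2^\eps,S_3^{\eps'})\bigr)[S_1]\Bigr|\le\eta_kP.
$$
Multiply the expression inside the absolute value by $\eps\eps'$ and sum over the four choices of signs. We obtain
$$
\bigl|\Phi(S_1)+I(S_2,S_1)[S_1]+I(S_1,S_3)[S_1]+I(S_2,S_3)[S_1]\bigr|\le4\eta_kP.
$$
Now sum over the six orderings. For each ordered pair $(S,T)$ of distinct parts, $I(S,T)$ is evaluated once on $T$, once on $S$ and once on the third part. These three terms add up to zero. What remains is
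$$
2\,|\Phi(A)+\Phi(B)+\Phi(C)|\le24\eta_kP.
$$
Finally $C^\eps=(A\cup B)^{-\eps}$, so $I(C,C)=I(A\cup B,A\cup B)$ and $\Phi(C)=-\Phi(A\cup B)$. \qed
\end{proof}

Now let $J$ be a symmetric truthful scheme for $d$ voters, where $d\ge4$ is a power of four and $2d\le m$. Call $\one_{\{i\}}$ the \emph{private ballot} of voter $i$. Let $M_0=\{d+1,\dots,2d\}$; no private ballot supports a candidate in $M_0$. For powers of two $t,s\le d$, let $P(t,s)$ be the probability of a set $S\subseteq M_0$ of size $s$ when $t$ voters report $\one_S$ and the others cast their private ballots. By symmetry it depends only on $t$ and $s$.

\begin{lemma}
\label{lemGrow}
If $\theta=\theta_k\le1/2$, then $P(t,1)\le2t^{1+2\theta}d^{\theta-1}$ for every power of two $t\le d$.
\end{lemma}

\begin{proof}
When all voters cast their private ballots, the candidates $1,\dots,d$ are equally likely to win. So neutrality gives $P(1,1)\le1/d$. A voter maximizes the probability of $x$ by reporting $\one_{\{x\}}$, and hence
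\begin{equation}
\label{eqBase}
P(1,s)\le s/d.
\end{equation}

Let $2t\le d$ and fix two disjoint groups of $t$ voters. Let each group cast a common ballot while all other voters cast their private ballots. By Lemma~\ref{lemGroup} this is a truthful scheme for two voters. Let $\phi(s)$ be its value of $\Phi(S)$ for $S\subseteq M_0$ of size $s$.

A group that reports $S^-$ minimizes the probability of $S$ among all its joint reports, by Lemma~\ref{lemGroup}. Comparing with the private ballots, we see that $S$ has probability at most $P(t,s)$ at each of $(S^+,S^-)$ and $(S^-,S^+)$. Also, $S$ is no more likely at $(S^-,S^-)$ than at $(S^-,S^+)$. Therefore
\begin{equation}
\label{eqPhi}
P(2t,s)-2P(t,s)\le\phi(s)\le1.
\end{equation}

If $2s\le d$, take disjoint $A,B\subseteq M_0$ of size $s$. By Lemma~\ref{lemGroup} applied to the union of the groups, $A\cup B$ has probability at most $P(2t,2s)$ whatever the groups report. Lemma~\ref{lemAdd} gives
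$$
\phi(s)\le\tfrac12\phi(2s)+6\eta_kP(2t,2s).
$$
Iterating until the size reaches $d$ and using (\ref{eqPhi}), we get for all powers of two $s\le d$
\begin{equation}
\label{eqRec}
P(2t,s)\le2P(t,s)+\frac sd+12\eta_k\sum_{l=1}^{\log(d/s)}2^{-l}P(2t,2^ls).
\end{equation}

Let $Y(t)=\max_s(d/s)^{1-\theta}P(t,s)$, where $s$ ranges over the powers of two up to $d$. By (\ref{eqBase}), $Y(1)\le1$. Multiplying (\ref{eqRec}) by $(d/s)^{1-\theta}$ yields
$$
Y(2t)\le2Y(t)+1+12\eta_kY(2t)\sum_{l\ge1}2^{-l\theta}\le2Y(t)+1+\theta Y(2t).
$$
The last step holds because the sum is at most $1/(\theta\ln2)$ and $12\eta_k/\ln2\le\theta^2$. For $0\le\theta\le1/2$ we have $1-\theta\ge2^{-2\theta}$. Hence
$$
Y(2t)+1\le\frac{2(Y(t)+1)}{1-\theta}\le2^{1+2\theta}(Y(t)+1).
$$
By induction $Y(t)\le2t^{1+2\theta}$, and the lemma follows on taking $s=1$. \qed
\end{proof}

\begin{theorem}
\label{main2}
For all $k\ge1$, $n\ge1$ and $m\ge2$, every truthful scheme $J$ on $V_k^n$ has
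$$
\ratio(J)=O\bigl(\nu^{-1/2+2\theta_k}\bigr).
$$
Moreover, for every $w\in[1/\nu,1]$ there is a profile $\mathbf u$ with $\opt(\mathbf u)=\Theta(w)$ and
$$
\ratio(J,\mathbf u)=O\left(\frac1{\nu w}+w\,\nu^{3\theta_k}\right).
$$
\end{theorem}

\begin{proof}
Both claims are trivial for $\nu<8$. Otherwise let $d$ be the largest power of four with $2d\le\nu$, so that $d>\nu/8$. By Lemma~\ref{lemSym} we may assume that $J$ is symmetric and has $d$ voters.

For a power of two $t\le d$, let $t$ voters report $\one_{\{x\}}$ for some $x\in M_0$, and let the others cast their private ballots. Candidate $x$ has welfare $t$ and every other candidate has welfare at most $1$. The best average score is $t/d$, and the ratio is at most $1/t+P(t,1)$.

For the first claim take $t=\sqrt d$. For the second take the smallest power of two $t\ge\max\{1,wd\}$, which satisfies $wd\le t\le8wd$. If $\theta_k\le1/2$, both bounds follow from Lemma~\ref{lemGrow}. If $\theta_k>1/2$, they hold because no ratio exceeds $1$. \qed
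\end{proof}

\begin{corollary}
\label{corTight}
Let $n\ge m$ and $m\to\infty$. If $k\to\infty$ and $k=m^{o(1)}$, then $r_k(n,m)=m^{-1/2+o(1)}$. If $\log^3m\le k\le\log^{O(1)}m$, then $r_k(n,m)$ is within a polylogarithmic factor of $m^{-1/2}$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{main1} and~\ref{main2}. In the first case $\theta_k\to0$, and in the second $\theta_k\log m\to0$. \qed
\end{proof}

\section{Discussion of the Scale Assumption}
\label{dis}

Theorem~\ref{main1} needs the true preferences to lie on the scale. Restricting only the ballots would not be enough for its proof. Equal spacing is not needed: the proof applies to all preferences with minimum $0$ and maximum $1$ whose distinct values differ by at least $1/k$. Ties, which Lee \cite{Lee} added to the model, are unavoidable in the range of interest, since a preference in $V_k$ without ties requires $k\ge m-1$.

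At the other extreme, for $k=1$, range voting is approval voting. It is truthful for such preferences \cite{BF}, so $r_1(n,m)=1$. Theorem~\ref{main2} is nontrivial only when $\theta_k<1/4$, which requires $k$ to be in the thousands. We now show that a single intermediate grade already causes a polynomial loss.

Let $J$, $d$ and $M_0$ be as in the paragraph before Lemma~\ref{lemGrow}. Fix at most $d/2$ \emph{active} voters. All other voters always cast their private ballots.

\begin{lemma}
\label{lemThree}
Let $k\ge2$, let $l,h\ge0$ be integers, and let $S,W\subseteq M_0$ be disjoint with $S\ne\emptyset$ and $|W|\le h|S|$. Suppose that $2^l$ active voters report $\one_S$ and that the other active voters give positive scores only to candidates in $W$. Then the probability of $S$ is at most
$$
2\cdot64^l\left(\frac{(h+2)|S|}d\right)^{1/3}.
$$
\end{lemma}

\begin{proof}
We use induction on $l$ and, for fixed $l$, downward induction on $|S|$.

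Let $l=0$ and $x\in S$. The probability of $x$ does not decrease if the one voter reporting $\one_S$ reports $\one_{\{x\}}$ instead. The resulting profile is invariant under exchanging her with an inactive voter $i$ while exchanging the candidates $x$ and $i$. So $x$ is as likely to win as each of at least $d/2$ other candidates. Hence $S$ had probability at most $2|S|/d$, which is within the bound.

Let $l\ge1$. If $(h+2)|S|>d$, the bound exceeds $1$. Otherwise choose $S'\subseteq M_0\setminus(S\cup W)$ with $|S'|=|S|$, and split the $2^l$ voters into two equal groups. Keep all other ballots fixed, and let $p(u,v)$ be the outcome when the groups report $u$ and $v$. Put
$$
P=p(\one_S,\one_S)[S],\quad P'=p(\one_{S\cup S'},\one_{S\cup S'})[S\cup S'],\quad P''=p(\one_S,\one_{S'})[S'].
$$
Let $a=\lfloor k/2\rfloor/k\in[1/3,1/2]$, $u=\one_S+a\one_{S'}$ and $v=a\one_S+\one_{S'}$.

Lemma~\ref{lemGroup}, applied to the second group with the true preferences $\one_{S'}$ and $v$ in turn, gives
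$$
p(\one_S,v)[S']\le P'',\qquad a\,p(\one_S,v)[S]+p(\one_S,v)[S']\ge aP.
$$
Thus $p(\one_S,v)[S]\ge P-3P''$. By symmetry $S$ and $S'$ are equally likely under $p(u,v)$, and by Lemma~\ref{lemGroup} their union has probability at most $P'$. Applying the same lemma to the first group, we find
$$
\tfrac34P'\ge\tfrac{1+a}2P'\ge u(p(u,v))\ge u(p(\one_S,v))\ge P-3P''.
$$
The induction hypothesis bounds $P'$ with the parameters $(l,h,S\cup S',W)$, and $P''$ with the parameters $(l-1,h+1,S',W\cup S)$. So $P\le\frac34P'+3P''$ is at most the claimed bound multiplied by
$$
\frac34\cdot2^{1/3}+\frac3{64}\left(\frac32\right)^{1/3}<0.945+0.054<1.
$$
This completes the induction. \qed
\end{proof}

\begin{theorem}
\label{main3}
For all $k\ge2$, $n\ge1$ and $m\ge2$, we have $r_k(n,m)=O(\nu^{-1/21})$.
\end{theorem}

\begin{proof}
As in Theorem~\ref{main2}, assume that $\nu\ge8$ and pass to a symmetric scheme with $d>\nu/8$ voters. Let $t$ be the largest power of two not exceeding $d^{1/21}$. Take $t$ active voters, all reporting $\one_{\{x\}}$ for some $x\in M_0$. By Lemma~\ref{lemThree} with $h=0$, candidate $x$ wins with probability at most $2t^6(2/d)^{1/3}\le3d^{-1/21}$. The ratio on this profile is at most $3d^{-1/21}+1/t\le5d^{-1/21}$. \qed
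\end{proof}

\section{Conclusion}

For preferences on a scale of $k+1$ grades and $n\ge m$ voters, the optimal relative social welfare of a truthful scheme is $m^{-1/2+o(1)}$ when $k$ is unbounded and $k=m^{o(1)}$. It is attained by a scheme that simulates VCG payments with probabilities, and no mixed-unilateral scheme comes close to it in large electorates. For each fixed $k\ge2$ the optimal ratio lies between $m^{-1/2-o(1)}$ and $O(m^{-\alpha_k})$, where $\alpha_k=\max\{1/21,\,1/2-2\theta_k\}$.

Two questions are not settled here: the exact exponent for a fixed $k\ge2$, and the optimal ratio when $k$ is a power of $m$.

\begin{thebibliography}{99}

\bibitem{AM}
Abreu, D., Matsushima, H.: Virtual implementation in iteratively undominated strategies: complete information. Econometrica 60, 993--1008 (1992)

\bibitem{BBS}
Barber\`a, S., Bogomolnaia, A., van der Stel, H.: Strategy-proof probabilistic rules for expected utility maximizers. Mathematical Social Sciences 35, 89--103 (1998)

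\bibitem{BG}
Bhaskar, U., Ghosh, A.: On the welfare of cardinal voting mechanisms. In: Proceedings of FSTTCS (2018)

\bibitem{BF}
Brams, S.J., Fishburn, P.C.: Approval voting. American Political Science Review 72, 831--847 (1978)

\bibitem{Bra}
Brandt, F.: The power of small coalitions in efficient and strategyproof social choice. arXiv:2612.47219

\bibitem{Cla}
Clarke, E.H.: Multipart pricing of public goods. Public Choice 11, 17--33 (1971)

\bibitem{CGG}
Cole, R., Gkatzelis, V., Goel, G.: Mechanism design for fair division: allocating divisible items without payments. In: Proceedings of ACM EC (2013)

\bibitem{DPS}
Dutta, B., Peters, H., Sen, A.: Strategy-proof cardinal decision schemes. Social Choice and Welfare 28, 163--179 (2007). Erratum: 30, 701--702 (2008)

\bibitem{FT}
Feige, U., Tennenholtz, M.: Responsive lotteries. In: Proceedings of SAGT (2010)

\bibitem{FM}
Filos-Ratsikas, A., Miltersen, P.B.: Truthful approximations to range voting. In: Proceedings of WINE (2014). arXiv:1307.1766

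\bibitem{Gib1973}
Gibbard, A.: Manipulation of voting schemes: a general result. Econometrica 41, 587--601 (1973)

\bibitem{Gib1977}
Gibbard, A.: Manipulation of schemes that mix voting with chance. Econometrica 45, 665--681 (1977)

\bibitem{Gro}
Groves, T.: Incentives in teams. Econometrica 41, 617--631 (1973)

\bibitem{Hyl}
Hylland, A.: Strategy proofness of voting procedures with lotteries as outcomes and infinite sets of strategies. Mimeo (1980)

\bibitem{Led}
Lederer, P.: Strategyproof randomized social choice for restricted sets of utility functions. arXiv:2508.16195 (2025)

\bibitem{Lee}
Lee, S.: Maximization of relative social welfare on truthful cardinal voting schemes. arXiv:1904.00538 (2019)

\bibitem{NST}
Nissim, K., Smorodinsky, R., Tennenholtz, M.: Approximately optimal mechanism design via differential privacy. In: Proceedings of ITCS (2012)

\bibitem{Sat1975}
Satterthwaite, M.A.: Strategy-proofness and Arrow's conditions: existence and correspondence theorems for voting procedures and social welfare functions. Journal of Economic Theory 10, 187--217 (1975)

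\end{thebibliography}

\end{document}
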